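# Attraction regions of a cubically convergent method for algebraic generalized equations in the complex plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffroy, Hilout and Piétrus solve $y\in f(x)+G(x)$ by replacing $f$, at each step, with its Taylor polynomial of degree two. The subproblems have several solutions, so the attraction regions of distinct solutions may overlap, and we ask how much they do. We answer in one complex variable, when $f$ is a polynomial of degree $d$ and $G$ is a finite-valued algebraic map whose values are $o(|x|^d)$. Suppose that $d\ge4$ and that $(f+G)^{-1}$ is pseudo-Lipschitz at every solution for $y=0$. Then *every* solution can be reached, with cubic convergence, from *every* starting point outside a disc which does not depend on small $y$. When $G=0$ and $d\ge3$, every root can be reached from outside a disc without any regularity assumption, and the disc depends only on $d$ and on a bound for the roots. These are existence results: they give neither an explicit radius nor a rule for choosing the iterates.

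**Key words.** Generalized equation, cubic convergence, attraction region, pseudo-Lipschitzness, algebraic correspondence.

**AMS subject classification.** 49J53, 65H04, 37F05

## 1 Introduction

A generalized equation is an inclusion
$$0\in f(x)+G(x),\tag{1}$$
where $f$ is smooth and $G$ is set-valued. Its perturbed form is
$$y\in f(x)+G(x).\tag{2}$$
We write $B_r(x)$ for the closed ball of center $x$ and radius $r$, and we put
$$A(u,x)=f(x)+f'(x)(u-x)+\tfrac12f''(x)(u-x)^2,\qquad P_x=[A(\cdot,x)+G]^{-1}.$$
Geoffroy, Hilout and Piétrus [4, 5] studied the method
$$x_{k+1}\in P_{x_k}(y).\tag{3}$$
Their hypothesis is that $(f+G)^{-1}$ is *pseudo-Lipschitz* at $(0,\zeta)$, where $\zeta$ solves (1). This means that, for some $M$ and all small $y',y''$, each point of $(f+G)^{-1}(y')$ near $\zeta$ lies within $M|y'-y''|$ of $(f+G)^{-1}(y'')$. Following Dontchev's work on Newton's method [3], they show that for $x_0$ near $\zeta$ and $y$ near $0$, *some* sequence satisfying (3) converges cubically to a solution of (2).

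The attraction region of a solution is therefore the set of points from which some sequence (3) converges to it. Even for a scalar equation each step offers a choice, so these regions need not be disjoint. Can a single starting point lead to all the solutions? This question does not appear to have been raised.

Throughout, the underlying space is $\mathbb C$ and we assume:

**(H)** $f$ is a polynomial of degree $d\ge3$. For some nonconstant complex polynomial $Q$ we have $G(u)=\{v\mid Q(u,v)=0\}$. Every $G(u)$ is finite, and $\max_{v\in G(u)}|v|=o(|u|^d)$ as $u\to\infty$.

Besides $G=0$, one may take for $G(u)$ the spectrum of a matrix polynomial $D(u)$ of degree less than $d$. Then (1) is the eigenvalue problem $\det(f(x)I+D(x))=0$.

The solution set $Z$ of (1) is algebraic and bounded, hence finite. We shall often add the following assumption.

**(R)** $(f+G)^{-1}$ is pseudo-Lipschitz at $(0,\zeta)$ for every $\zeta\in Z$.

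Off a finite set, $(f+G)^{-1}$ splits locally into holomorphic branches. So (R) holds with $f-y$ in place of $f$ for all but finitely many $y$.

The results of [4, 5], and the more recent ones on the Josephy–Halley method [11], concern starting points near a solution. The closest global results are for Newton's method on polynomials. Its immediate basins are unbounded (Przytycki [10]; see also [1, 8]). Hubbard, Schleicher and Sutherland [6] used this to construct about $1.11\,d\log^2d$ starting points which find all roots of every normalized polynomial. Newton's basins are disjoint, so one point cannot find two roots. Sumi [12] obtained almost sure convergence to some root by adding a random relaxation parameter drawn from a continuum. For $G=0$, (3) is Cauchy's method, whose usual single-valued version was studied by Kneisl [7]. Here we use only the finitely many choices already present in (3).

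In section 2 we prove that all attraction regions contain a common neighborhood of infinity, provided that $G=0$, or that $d\ge4$ and (R) holds. The main step extends the unboundedness of immediate basins to multivalued iterations. In section 3 we show that, under (R), this neighborhood is stable under small perturbations of $y$. For $G=0$ we show that it depends only on the degree and on a bound for the roots.

## 2 Convergence from distant starting points

In this section we assume that $G=0$ or that (R) holds, and we take $y=0$ unless stated otherwise.

The relation $u\in P_x(0)$ defines the algebraic curve $Q(u,-A(u,x))=0$. The polynomial $A(u,\cdot)$ has degree $d$, its leading coefficient being $\binom{d-1}{2}$ times that of $f$. Hence the curve contains no line $u=\text{const}$. It contains the line over $x$ exactly when $P_x(0)=\mathbb C$, and we then call $x$ *degenerate*.

We do not allow arbitrary jumps from such points. Let $\mathcal C$ be the union of the irreducible components other than these lines, and define the set of *successors* of $x$ by
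$$\Sigma(x)=\{u\mid (u,x)\in\mathcal C\}\subset P_x(0).$$
Equality holds unless $x$ is degenerate. A set $K\subset\mathbb C$ is *invariant* if $\Sigma(K)\subset K$. The *attraction region* $\mathcal A(\zeta)$ of $\zeta\in Z$ consists of the initial points of the sequences with $x_{k+1}\in\Sigma(x_k)$ and $x_k\to\zeta$.

Let $S$ be the normalization of the projective closure of $\mathcal C$. It is a compact, possibly disconnected, Riemann surface. The coordinates $x$ and $u$ define meromorphic functions $\alpha$ and $\beta$ on $S$, nonconstant on every component, and
$$\Sigma(x)=\beta(\alpha^{-1}(x))\cap\mathbb C .$$
Since $\alpha$ is an open map, $\Sigma$ is lower semicontinuous.

We record two formulas. If $\zeta_1,\dots,\zeta_d$ are the roots of $f$ and $f(x)\neq0$, then
$$\frac{A(x(1+t),x)}{f(x)}=1+e_1t+e_2t^2,\tag{4}$$
where $e_1,e_2$ are the first two elementary symmetric functions of the numbers $x/(x-\zeta_i)$. When $\mu$ of these numbers tend to $1$ and the others tend to $0$, the right-hand side tends to
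$$E_\mu(t)=1+\mu t+\tbinom\mu2t^2 .$$
For $\mu\ge2$, the zeros of $E_\mu$ are $\lambda_\mu-1$ and $\bar\lambda_\mu-1$, where
$$\lambda_\mu=\sqrt{1-2/\mu}\;e^{i\theta_\mu},\qquad \theta_\mu=\arcsin\frac1{\mu-1}.\tag{5}$$

**Lemma 2.1** *We have $Z=\{x\mid x\in\Sigma(x)\}$. There exist $\varepsilon>0$ and $q\in(0,1)$ such that the discs $B_\varepsilon(\zeta)$, $\zeta\in Z$, are disjoint and*
$$|u-\zeta|\le q|x-\zeta|\quad\text{whenever } x,u\in B_\varepsilon(\zeta),\ u\in\Sigma(x).\tag{6}$$
*Each $\mathcal A(\zeta)$ is an open neighborhood of $\zeta$, and its complement is invariant.*

**Proof.** Suppose first that $(f+G)^{-1}$ is pseudo-Lipschitz at $(0,\zeta)$. This includes simple roots when $G=0$. If $u\in P_x(0)$, then $f(u)-A(u,x)\in f(u)+G(u)$. Since $\zeta$ is isolated in $Z$, for $x,u$ close to $\zeta$ we obtain
$$|u-\zeta|\le M|f(u)-A(u,x)|\le C|u-x|^3\le\tfrac13\big(|u-\zeta|+|x-\zeta|\big).$$
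This gives (6) with $q=1/2$. Taking $x=\zeta$ shows that $\zeta$ is not degenerate, so $\zeta\in\Sigma(\zeta)$.

Suppose next that $G=0$ and that $\zeta$ is a root of multiplicity $\mu\ge2$. After a translation, $\zeta=0$. The polynomial $A(u,x)/x^{\mu-2}$ reduces at $x=0$ to a nonzero multiple of $u^2$, so $\Sigma(0)=\{0\}$. For small $x\ne0$, (4) and (5) give (6) with any $q\in(|\lambda_\mu|,1)$.

Conversely, $x\in\Sigma(x)$ implies $x\in Z$, because $A(x,x)=f(x)$.

By lower semicontinuity, every $x$ close to $\zeta$ has a successor in $B_\varepsilon(\zeta)$. By (6), $\mathcal A(\zeta)$ therefore contains a neighborhood of $\zeta$. Lower semicontinuity along a finite chain of successors shows that $\mathcal A(\zeta)$ is open. Its complement is invariant by definition. □

A degenerate point belongs to $Z$. The proof thus shows that there are none under (R). When $G=0$, they are the roots of multiplicity at least three, and each is its own only successor.

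The next lemma is a form of the holomorphic fixed point formula (see [9], and Buff [2] for its use on subdomains of the plane). It holds for multivalued maps and for open sets of any finite connectivity, which need not be invariant.

Call a bounded open set $U$ *smooth* if it is bounded by finitely many disjoint analytic Jordan curves and lies on one side of each. Let $\Pi_U(u,z)$, $z\in\partial U$, be its Poisson kernel, with the value $0$ when $u\notin U$.

**Lemma 2.2** *If $U$ is smooth, $U\cap Z\ne\emptyset$ and $\partial U\cap Z=\emptyset$, then*
$$\frac{1-q}{1+q}\le\int_{\partial U}\ \sum_{\alpha(p)=z}\Pi_U(\beta(p),z)\,|dz|.\tag{7}$$

**Proof.** Let $\Gamma(u,x)$ be the Green function of $U$, normalized so that $\Gamma+\frac1{2\pi}\log|u-x|$ is smooth on $U\times U$. It is smooth on $\overline U\times\overline U$ off the diagonal.

The set $W=\alpha^{-1}(U)\cap\beta^{-1}(U)$ is bounded by finitely many analytic arcs. The equation $\alpha=\beta$ has finitely many solutions in $\overline W$. They all lie in $W$, and there is at least one. Away from them, put
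$$\omega=2\operatorname{Im}\big(\Gamma_u\,d\beta-\Gamma_x\,d\alpha\big),$$
where subscripts denote Wirtinger derivatives, evaluated at $(\beta,\alpha)$. Since $\Gamma$ is harmonic in each variable and $d\alpha\wedge d\beta=0$,
$$d\big(\Gamma_u\,d\beta-\Gamma_x\,d\alpha\big)=\Gamma_{u\bar x}\,d\bar\alpha\wedge d\beta+\Gamma_{\bar ux}\,d\alpha\wedge d\bar\beta .$$
This form is real, so $d\omega=0$.

Near a point where $\alpha=\beta=\zeta$, choose a coordinate $t$ with $\alpha=\zeta+t^\nu$. By (6), $\beta=\zeta+\lambda t^\nu+O(t^{\nu+1})$ with $|\lambda|\le q$. Up to a bounded form,
$$\omega=\frac1{2\pi}\operatorname{Im}\frac{d\alpha+d\beta}{\alpha-\beta}.$$
The integral of $\omega$ over a small positively oriented circle therefore tends to $\nu\operatorname{Re}\frac{1+\lambda}{1-\lambda}\ge\frac{1-q}{1+q}$. By Stokes' formula, $\int_{\partial W}\omega\ge\frac{1-q}{1+q}$.

Along the positively oriented boundary of $U$, a real function $h$ satisfies $2\operatorname{Im}(h_z\,dz)=\partial_nh\,|dz|$, where $n$ is the outer normal. On an arc of $\partial W$ where $\beta\in\partial U$, we have $\Gamma_x=0$, and $\omega\le0$ because the outer normal derivative of $\Gamma$ is nonpositive. On the remaining arcs, $\alpha\in\partial U$ and $\beta\in U$. There $\Gamma_u=0$ and $\omega=\Pi_U(\beta,\alpha)|d\alpha|$. This proves (7). □

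**Proposition 2.1** *Let $K$ be closed and invariant. Every component of $\mathbb C\setminus K$ which meets $Z$ is unbounded.*

**Proof.** Suppose that a bounded component $\Omega$ meets $Z$. Then $\partial\Omega\subset K$. We shall make the right-hand side of (7) arbitrarily small with smooth sets $U\Subset\Omega$.

*Step 1: a bound for the Poisson kernel.* Give $H_0^1(\Omega)$ the norm $\|\psi\|=\|\nabla\psi\|_{L^2}$. For open $V\subset\Omega$, let $\tau_V\in H_0^1(V)$ be the weak solution of $-\Delta\tau_V=1$, extended by zero. It is the orthogonal projection of $\tau_\Omega$ onto $H^1_0(V)$. Hence $\|\tau_V\|\le\|\tau_\Omega\|$, and
$$\|\tau_{V_j}-\tau_V\|\to0\quad\text{whenever }V_j\uparrow V.\tag{8}$$
For smooth $U$ and $z\in\partial U$, let $m_U(z)=-\partial_n\tau_U(z)$. This is the area integral of $\Pi_U(\cdot,z)$. We claim that
$$\Pi_U(u,z)\le\frac{324}{\pi}\,\frac{\tau_U(u)\,m_U(z)}{|u-z|^4},\qquad u\in U.\tag{9}$$
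Put $r=|u-z|/3$. The function $\Pi_U(\cdot,z)$ is subharmonic on $\mathbb C\setminus\{z\}$, so it is at most $m_U(z)/(\pi r^2)$ on $B_r(u)$. The function $w\mapsto r^{-2}(|w-u|^2+4\tau_U(w))$ is harmonic in $U$, nonnegative, and at least $1$ on $\partial B_r(u)$. The maximum principle on $U\cap B_r(u)$ gives (9).

*Step 2: splitting the integral.* Choose a smooth function $\chi_2:S\to[0,1]$ equal to $1$ near the finite set $\{\alpha=\beta\neq\infty\}$, and supported where $\alpha$ and $\beta$ lie in the same disc $B_\varepsilon(\zeta)$, $\zeta\in Z$. Let $\chi_1=1-\chi_2$.

On the compact set $\operatorname{supp}\chi_1\cap\alpha^{-1}(\overline\Omega)\cap\beta^{-1}(\overline\Omega)$, the function $|\alpha-\beta|$ has a positive lower bound. On $\operatorname{supp}\chi_2$, (6) gives $|\alpha-\beta|\ge(1-q)\operatorname{dist}(\alpha,Z)$.

For Lipschitz $\psi$ with compact support in $\Omega$, and for continuous $h$, define
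$$T_i\psi(z)=\sum_{\alpha(p)=z}\chi_i(p)\,\psi(\beta(p)),\qquad I_U(h)=\int_{\partial U}h\,m_U\,|dz|.$$
The sum counts multiplicities, and $\psi(\infty)=0$. If $U\Subset\Omega$ is smooth, meets $Z$ and satisfies $\operatorname{dist}(\partial U,Z)\ge\rho>0$, then (7) and (9) yield
$$1\le C_1\,I_U(T_1\tau_U)+C_1\rho^{-4}\,I_U(T_2\tau_U),\tag{10}$$
where $C_1$ does not depend on $U$ or $\rho$.

*Step 3: a uniform bound.* We show that there is $C_2$, independent of $U$ and $\psi$, such that
$$|I_U(T_i\psi)|\le C_2\|\psi\|.\tag{11}$$
Fix a conformal metric on $S$. The Dirichlet integral of $\psi\circ\beta$ equals $(\deg\beta)\|\psi\|^2$, and this function vanishes on a fixed nonempty open subset of each component of $S$. By Poincaré's inequality, $\|\chi_i\cdot(\psi\circ\beta)\|_{H^1(S)}\le C\|\psi\|$.

The function $T_i\psi$ is continuous, and it is locally Lipschitz off the finitely many critical values of $\alpha$. The Cauchy–Schwarz inequality and the change of variables $z=\alpha(p)$ give $\|T_i\psi\|_{H^1(\Omega)}\le C'\|\psi\|$. Finally, Green's formula gives
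$$I_U(h)=\int_Uh-\int_U\nabla h\cdot\nabla\tau_U$$
for continuous $h\in H^1(\Omega)$. Since $\|\tau_U\|\le\|\tau_\Omega\|$, (11) follows.

*Step 4: the choice of $U$.* As in [1], we cut out discs around the fixed points on the boundary. For $0<\rho<\varepsilon$, let
$$\Omega_\rho=\Omega\setminus\bigcup_{\zeta\in Z\cap\partial\Omega}B_\rho(\zeta).$$
Every point of $\partial\Omega_\rho$ lies in $\partial\Omega$ or in a removed disc, hence within $\rho$ of $\partial\Omega$.

Let $\eta>0$, and choose $\psi_1\in C_c^\infty(\Omega)$ with $\|\tau_\Omega-\psi_1\|<\eta$. By invariance, the compact set $\alpha(\beta^{-1}(\operatorname{supp}\psi_1))$ does not meet $K$. Using (8), fix $\rho$ so small that:

- $T_1\psi_1$ vanishes near $\partial\Omega_\rho$;
- $\|\tau_{\Omega_\rho}-\psi_1\|<\eta$;
- the discs $B_\rho(\zeta)$, $\zeta\in Z\setminus\partial\Omega$, do not meet $\partial\Omega$.

Next choose $\psi_2\in C_c^\infty(\Omega_\rho)$ with $\|\tau_{\Omega_\rho}-\psi_2\|<\eta\rho^4$. The compact set $\alpha(\operatorname{supp}\chi_2\cap\beta^{-1}(\operatorname{supp}\psi_2))$ misses $K$ by invariance, and misses the removed discs by (6). So $T_2\psi_2$ also vanishes near $\partial\Omega_\rho$.

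Exhaust $\Omega_\rho$ by smooth sets. A sufficiently large member $U$ meets $Z$ and satisfies
$$\operatorname{dist}(\partial U,Z)\ge\rho,\qquad\|\tau_U-\psi_1\|<\eta,\qquad\|\tau_U-\psi_2\|<\eta\rho^4,$$
and both $T_i\psi_i$ vanish on $\partial U$. Thus $I_U(T_i\tau_U)=I_U(T_i(\tau_U-\psi_i))$. Now (10) and (11) give $1\le2C_1C_2\eta$, which is false for small $\eta$. □

We turn to the behavior near infinity, where the method offers two opposite rotations. Put $\ell=-\log|\lambda_d|>0$ and $\theta=\theta_d$.

**Lemma 2.3** *There exist positive constants $\kappa,C,t_0$ and $t_1>t_0$ with the following property. For each $y\in B_1(0)$ there are holomorphic functions $\Phi_\pm$ on $\{\operatorname{Re}w>t_0\}$ such that $e^{\Phi_\pm(w)}\in P_{e^w}(y)$. If $\Phi$ is a composition of $j$ copies of $\Phi_+$ and $k-j$ copies of $\Phi_-$, and $\operatorname{Re}w-k\ell\ge t_1$, then $\Phi(w)$ is defined and*
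$$\big|\Phi(w)-\big(w-k\ell+i(2j-k)\theta\big)\big|\le Ce^{-\kappa(\operatorname{Re}w-k\ell)}\le1.\tag{12}$$

**Proof.** By (H) and Puiseux's theorem, there is a holomorphic selection $g(w)\in G(e^w)$ on a right half-plane, with $g(w)=O(e^{(d-\kappa)\operatorname{Re}w})$ for some $\kappa\in(0,1]$. Divide the equation $A(e^{w+s},e^w)+g(w+s)=y$ by $f(e^w)$. By (4), it becomes
$$E_d(e^s-1)=O(e^{-\kappa\operatorname{Re}w}),$$
uniformly for bounded $s$ and $|y|\le1$. The left-hand side has simple zeros at $-\ell\pm i\theta$. Rouché's theorem gives holomorphic solutions $s_\pm(w)$, and we set
$$\Phi_\pm(w)=w+s_\pm(w)=w-\ell\pm i\theta+O(e^{-\kappa\operatorname{Re}w}).$$
As long as the accumulated error in a composition is at most $1$, the error added after $n$ steps is $O(e^{-\kappa(\operatorname{Re}w-n\ell)})$. Summing this geometric series proves (12) by induction, provided $t_1$ is large. □

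We take $t_0$ so large that $Z\subset B_{e^{t_0}}(0)$. For $y=0$, the points $e^{\Phi_\pm(w)}$ are then successors of $e^w$.

**Proposition 2.2** *Assume that $G=0$, or that $d\ge4$ and (R) holds. Let $K$ be closed, invariant and unbounded, and let $\zeta\in Z$. Then $\zeta\in K$. Moreover, $\zeta$ is an accumulation point of $K$ if $d\ge4$, and also if $G=0$ and $f(z)=c(z-\zeta)^3$.*

**Proof.** *The case $d\ge4$.* The number $2\sin\theta=2/(d-1)$ is not an algebraic integer, so $\theta/\pi$ is irrational. The set $\widetilde K=\exp^{-1}(K)$ is closed and $2\pi i$-periodic, and it is preserved by $\Phi_\pm$ wherever these maps are defined.

Let $t\ge t_1+2$. We claim that $\widetilde K$ meets every path $J$ joining the lines $\operatorname{Re}w=t-2$ and $\operatorname{Re}w=t+\ell+2$. Otherwise $\operatorname{dist}(J,\widetilde K)>2\delta$ for some $\delta\in(0,1)$. Choose an integer $m\geq1$ with $Ce^{-\kappa(t+m\ell)}\le\delta/2$. Take $w_0\in\widetilde K$ with large real part, and let $k$ be the integer for which
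$$s:=\operatorname{Re}w_0-k\ell\in[t+m\ell,\ t+(m+1)\ell).$$
If $\operatorname{Re}w_0$ is large enough, every real number is within $\delta/2$ of the set $\{2j\theta\mid0\le j\le k\}+2\pi\mathbb Z$. By (12), every point of the line $\operatorname{Re}w=s$ is then within $\delta$ of $\widetilde K$.

By (12) and Cauchy's estimate, the iterate $\Phi_+^m$ is $2$-Lipschitz on $\{\operatorname{Re}w\ge t_1+m\ell+1\}$. It therefore maps this line to a curve whose points are all within $2\delta$ of $\widetilde K$. The curve stays in the strip $t-1\le\operatorname{Re}w\le t+\ell+1$, and its imaginary part runs from $-\infty$ to $+\infty$. So it meets $J$, a contradiction.

The claim has two consequences. First, every component of $\mathbb C\setminus K$ is bounded, so $Z\subset K$ by Proposition 2.1. Second, $K$ has points of every argument in each annulus $e^{t-2}\le|z|\le e^{t+\ell+2}$. Hence the closed set $K'$ of accumulation points of $K$ is unbounded.

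The set $K'$ is also invariant. Indeed, let $x=\alpha(p)\in K'$ and $u=\beta(p)\in\mathbb C$. Since $\alpha$ is open, there are points $p_n\to p$ with $p_n\ne p$ and $\alpha(p_n)\in K$. For large $n$ we have $\beta(p_n)\in K\setminus\{u\}$, so $u\in K'$. Applying the first consequence to $K'$ gives $Z\subset K'$.

*The case $d=3$, $G=0$.* We may assume that $f$ is monic. If $f(z)=(z-\zeta)^3$, then $\zeta+\lambda_3(x-\zeta)$ is a successor of $x$, and both assertions follow.

Otherwise there are no degenerate points. Choose a root $a\ne\zeta$ and put $\varphi(z)=(z-\zeta)/(z-a)$. Since $A(u,x)=f(u)-(u-x)^3$, for $x\neq a$ we have
$$\varphi(x)^3=\frac{A(\zeta,x)}{A(a,x)}=\prod_u\varphi(u).$$
The product runs over the zeros of $A(\cdot,x)$ with multiplicity, so it has at most two factors. If $|\varphi(x)|<1$, some successor $u$ thus satisfies $|\varphi(u)|\le|\varphi(x)|^{3/2}$. Hence $\mathcal A(\zeta)$ contains the half-plane $\{|\varphi|<1\}$.

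Here $2\theta=\pi/3$. By (12) with $k=5$, the set $K$ contains six points of arbitrarily large modulus whose arguments are arbitrarily close to being equally spaced. One of them lies in the half-plane. Since $K$ is closed and invariant, $\zeta\in K$. □

We can now answer the question of the introduction.

**Theorem 2.1** *Assume (H). Assume also that $G=0$, or that $d\ge4$ and (R) holds. Then there exists $R>0$ such that*
$$\{x_0\mid |x_0|\ge R\}\subset\bigcap_{\zeta\in Z}\mathcal A(\zeta).$$
*In particular, for every $x_0$ with $|x_0|\ge R$ and every solution $\zeta$ of (1), some sequence satisfying (3) with $y=0$ starts from $x_0$ and converges to $\zeta$.*

**Proof.** By Lemma 2.1, the set $\mathbb C\setminus\mathcal A(\zeta)$ is closed and invariant, and it does not contain $\zeta$. By Proposition 2.2 it is bounded. Since $Z$ is finite, one radius serves for all $\zeta$. □

## 3 Uniform convergence

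We first obtain the counterpart at infinity of [5, Theorem 3.1]. In it, the limit may be any solution of the perturbed equation.

**Theorem 3.1** *Assume (H) and (R), and assume that $d\ge4$ or $G=0$. Then there exist positive constants $R,b,\gamma,N$ with the following property. For every $y\in B_b(0)$, every $x_0$ with $|x_0|\ge R$ and every solution $x$ of (2), there is a sequence satisfying (3), starting from $x_0$, such that*
$$|x_{k+1}-x|\le\gamma|x_k-x|^3\le\tfrac12|x_k-x|\qquad\text{for all }k\ge N\log|x_0|.\tag{13}$$

**Proof.** We use [5, Proposition 2.1], which under (R) provides positive constants $r,s,M$ as follows. If $\zeta\in Z$, $z\in B_r(\zeta)$ and $y',y''\in B_s(0)$, then each point of $P_z(y')\cap B_r(\zeta)$ lies within $M|y'-y''|$ of $P_z(y'')$.

Choose $L>0$ such that $|f(u)-A(u,z)|\le L|u-z|^3$ on these discs, and put $\gamma=ML$. Take $\sigma\in(0,r/3]$ with $\gamma(2\sigma)^2\le1/2$ and $L(2\sigma)^3\le s/2$. By (H), the solutions of (2) remain bounded as $y\to0$, and the graph of $G$ is closed. So for small $b\le\min\{1,s/2\}$ and $|y|\le b$, each solution $x$ lies in some $B_\sigma(\zeta)$, $\zeta\in Z$.

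For such $x$ and $|z-x|\le2\sigma$, we have $x\in P_z(y+A(x,z)-f(x))$. Hence there is $u\in P_z(y)$ with
$$|u-x|\le\gamma|z-x|^3\le\tfrac12|z-x|.$$
It therefore suffices to reach each disc $B_\sigma(\zeta)$ within $N\log|x_0|$ steps.

Take $R\ge2$ as in Theorem 2.1. By Lemma 2.3, after increasing $R$, there is $q'<1$ such that whenever $|z|\ge R$ and $|y|\le1$, some $u\in P_z(y)$ satisfies $|z|/2\le|u|\le q'|z|$. Thus we reach the annulus $R\le|z|\le2R$ from $x_0$ in $O(\log|x_0|)$ steps, uniformly in $y$.

Let $z$ belong to this annulus and let $\zeta\in Z$. For $y=0$, Theorem 2.1 gives a finite chain from $z$ into the interior of $B_\sigma(\zeta)$. There are no degenerate points, so by Hurwitz's theorem the map $(z',y)\mapsto P_{z'}(y)$ is lower semicontinuous at every point with $y=0$. A chain of the same length therefore exists for all nearby starting points and all small $y$. By compactness of the annulus, one value of $b$ and one bound on the length serve for all $z$ and $\zeta$. This proves (13). □

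When $G=0$, the radius remains bounded even as roots collide and pseudo-Lipschitzness is lost. The proof consists in magnifying clusters of roots. Below, sets converge in the sense of Painlevé–Kuratowski. Every sequence of closed sets has a subsequence converging to a closed, possibly empty, set.

**Lemma 3.1** *Let $G=0$. Let $f_j$ be polynomials of degree $d$ with $f_j(0)=0$, converging to a nonzero polynomial $h$. Let $K_j$ be closed and invariant for $f_j$, with $0\notin K_j$ and $K_j\to K$. Then $K$ is bounded, and $K$ is empty if $\deg h\le2$.*

**Proof.** We argue by induction on the multiplicity $\mu\ge1$ of $0$ as a root of $h$. Suppose that the conclusion fails.

Let $A_h$ denote the Taylor model of $h$. If $x\in K$ and $A_h(\cdot,x)\not\equiv0$, then its zeros belong to $K$, by Hurwitz's theorem. If $\deg h\le2$, then $A_h(\cdot,x)=h$ and $K\neq\emptyset$, so $0\in K$. If $\deg h\ge3$, then $K$ is unbounded. It is also invariant for $h$, because a degenerate point is its own only successor, so Proposition 2.2 applies. In all cases $0\in K$, and $0$ is an accumulation point of $K$ when $\mu\ge3$.

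Exactly $\mu$ roots of $f_j$ tend to $0$. Let $\rho_j$ be the largest of their moduli. For large $j$, the other roots have modulus at least some fixed $c>0$. By (4), (5) and Hurwitz's theorem, there are $M>1$ and $q'<1$, independent of $j$, such that every $x\ne0$ with $M\rho_j\le|x|\le c/M$ has a successor $u$ for $f_j$ satisfying
$$|u|\le q'|x|,\qquad\text{and}\quad|u|\ge|x|/2\ \text{ if }\mu\ge3.\tag{14}$$
Here we use $E_\mu(-1)=0$ for $\mu\le2$, and $1/2<|\lambda_\mu|<1$ for $\mu\ge3$.

Choose $z\in K$ with $|z|<c/M$, taking $z\ne0$ if $\mu\ge3$. Choose $z_j\in K_j$ with $z_j\to z$, and follow the successors (14) from $z_j$. If $\rho_j=0$ for some large $j$, they tend to $0$, contrary to $0\notin K_j$. This settles the case $\mu=1$, and allows us to assume $\rho_j>0$.

By (14), the set $K_j/\rho_j$ meets $B_M(0)$. If $\mu\ge3$ and $r\ge M$, it also meets the annulus $r\le|x|\le2r$ for all large $j$. Along a subsequence, $K_j/\rho_j$ therefore converges to a nonempty set, which is unbounded if $\mu\ge3$.

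The set $K_j/\rho_j$ is invariant for the polynomial $\rho_j^{-\mu}f_j(\rho_j\,\cdot)$. Along a further subsequence, these polynomials converge to a polynomial of degree $\mu$ which vanishes at $0$ and at a point of modulus $1$. Its multiplicity at $0$ is less than $\mu$. This contradicts the induction hypothesis. □

**Theorem 3.2** *For every $d\ge3$ there exists $R_d>0$ with the following property. Let $G=0$, let $f$ be a complex polynomial of degree $d$, and suppose that all roots of $f-y$ lie in $B_r(0)$, where $r>0$. Then for every $x_0$ with $|x_0|\ge R_d\,r$, every root of $f-y$, simple or multiple, is the limit of a sequence satisfying (3) and starting from $x_0$.*

**Proof.** The method commutes with affine changes of the variable and is unaffected by multiplying $f-y$ by a nonzero constant. So we may take $y=0$, $r=1$ and $f$ monic.

If the theorem fails, there are such polynomials $f_j$, roots $\zeta_j$, and points $z_j\to\infty$ with $z_j\in K_j:=\mathbb C\setminus\mathcal A(\zeta_j)$. Translate so that $\zeta_j=0$. All roots then lie in $B_2(0)$. Along a subsequence, $f_j$ converges to a monic polynomial of degree $d$, and $K_j$ converges to a set $K$.

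By (4) and (5), there are $M$ and $q'<1$, independent of $j$, such that each $x$ with $|x|\ge M$ has a successor $u$ with $|x|/2\le|u|\le q'|x|$. For any $t\ge M$, the invariant set $K_j$ thus meets the annulus $t\le|x|\le2t$ for all large $j$. So $K$ is unbounded, contrary to Lemma 3.1. □

We close with two observations on the hypotheses. First, complex iterates are essential. When $G=0$ and $f$ is real, (4) and (5) show that a large real point has no real successor.

Second, the restriction on $|x_0|$ cannot be removed, even if one asks only for convergence to some solution. Take $G=0$ and
$$f(z)=z^9-5z^6+16z^3+15 .$$
The real cubic $w^3-5w^2+16w+15$ has positive derivative on $\mathbb R$ and does not vanish at $0$. Hence the roots of $f$ are simple, and (R) holds. We compute
$$A(u,1)=9(u^2+u+1),\qquad f'''(1)=0,\qquad\partial_xA(u,x)=\tfrac12f'''(x)(u-x)^2 .$$
By the implicit function theorem, the two points of $P_x(y)$ lie within $O(|x-1|^2+|y|)$ of $e^{\pm2\pi i/3}$. Since $f$ is a polynomial in $z^3$, the corresponding statement holds at each cube root of unity.

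For small $\delta$ and $|y|\le\delta^2$, no sequence (3) can therefore leave the union of the three discs of radius $\delta$ around the cube roots of unity. On these discs $f$ is close to $27$, so they contain no solution of (2).
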